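# The logarithmic price of dropping strictness in networks of constant-rate servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Strict service curves are the usual hypothesis for analyzing several flows under blind multiplexing in Network Calculus. Bouillard recently showed that sub-additive (min,plus) service curves, such as constant rates, support the same residual-service and tandem formulas. We ask whether strictness still matters for the true worst case of a network, and how much extra capacity can replace it.

We answer for fluid networks in which each server guarantees a constant rate and is free to serve faster. Let $K$ bound the ratio between two server rates, and let $N\ge2$ bound the number of flows per server. In any topology, a speed-up of $2+2\ln(N-1)+\ln(2K-1)$ is enough: with (min,plus) servers at the higher rates, the worst-case end-to-end delays and backlogs are at most those of strict servers at the original rates.

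Conversely, for every $1\le c<1+\ln K$, we build a network with cyclic dependencies and two flows per server that is stable with strict servers, and unstable with (min,plus), or even weakly strict, servers that are $c$ times faster. For fixed $N$, the speed-up needed to preserve stability in all networks is therefore $\ln K+O(1)$.

## 1 Introduction

Network Calculus [BBL18, LT01] derives worst-case delays and backlogs from arrival curves, which limit the sources, and service curves, which state what each server must deliver. One function can be read as a service curve in several ways. The reading decides which devices can be modeled and which theorems apply.

**Two readings of a rate.** A *strict* server of rate $R$ emits at rate at least $R$ whenever it holds data. A *(min,plus)* server of rate $R$ only has to stay ahead of a reference queue emptied at rate $R$. If it forwards a burst early, it may then pause while other data waits. The weaker guarantee is easier to establish, but multi-flow analysis has traditionally required the stronger one.

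**What sub-additivity provides.** Hamscher et al. [HCS24] avoid strictness by using negative service curves and lower bounds on the arrivals. Bouillard [Bou26] shows that neither is needed when the service curve $\beta$ is sub-additive. In that case, cross-traffic with arrival curve $\alpha$ leaves the residual curve $(\beta-\alpha)_+$, and the pay-multiplexing-only-once (PMOO) formula holds in tandems, exactly as with strict servers. Constant rates are the basic example.

**The question.** Since the formulas agree, one may suspect that the two readings of a rate give the same worst cases, or at least the same stability conditions. If they do not, one may hope that a fixed margin of capacity covers the difference. We show that both expectations fail in general networks, and that the right margin is logarithmic.

**Contributions:** We consider fluid traffic, blind multiplexing, and constant-rate guarantees with no upper limit on the service speed. Each server is crossed by at most $N\geq 2$ flows, and the ratio between two server rates is at most $K$.

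- In tree networks, the two readings give the same worst-case end-to-end performance (Section 3). This follows from a known type of construction, and explains why tandems do not reveal the difference.
- In any topology, every behavior of (min,plus) servers sped up by
$$\bar c(N,K)=2+2\ln(N-1)+\ln(2K-1)$$
is matched by a behavior of the original strict servers that is at least as slow, for all flows and at all times (Section 4). The result extends to sub-additive curves with these long-term rates.
- No speed-up below $1+\ln K$ preserves stability in all networks, even with $N=2$ and weakly strict servers (Section 5). For $N=2$, the two bounds differ by less than $1.7$ for every $K>1$.

## 2 Network Calculus framework

We write $|U|$ for the Lebesgue measure of a set $U$, $\lambda_R$ for the function $t\mapsto Rt$, and $f*g(t)=\inf_{0\le s\le t}f(s)+g(t-s)$.

### 2.1 The network model

A *cumulative process* is a non-decreasing, left-continuous function $F:\mathbb R_+\to\mathbb R_+$ with $F(0)=0$. It is lower semi-continuous and differentiable almost everywhere (a.e.), and $F(t)-F(s)\ge\int_s^tF'$. We often use that two such functions have the same derivative a.e. on the set where they coincide.

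A network has finitely many servers and flows. Server $j$ has a rate $R_j>0$, and each flow follows a fixed path of distinct servers. The paths may create cyclic dependencies. We write $i\in j$ when flow $i$ crosses server $j$.

A *trajectory* consists of cumulative arrival and departure processes $A_i^{(j)}\ge D_i^{(j)}$ for all $i\in j$, where the departures of a flow from a server are its arrivals at the next one. The *source* $A_i$ is the arrival process of flow $i$ at its first server, and $D_i$ is its departure process from its last server. Flows are FIFO individually, and nothing is assumed about the order between flows (*blind multiplexing*).

### 2.2 Types of service curves

Consider a server with aggregate processes $A$ and $D$. It is *backlogged* on the set $B=\{t\mid A(t)>D(t)\}$, and *empty* elsewhere. Let $\mathrm{start}(t)=\sup\{s\le t\mid A(s)=D(s)\}$. By left-continuity, the server is empty at that date. For a rate $R$, the server is

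- *strict* if $D(t)-D(s)\ge R(t-s)$ whenever $(s,t]\subseteq B$;
- *weakly strict* if this inequality holds for all $t$ with $s=\mathrm{start}(t)$;
- *(min,plus)* if $D\ge A*\lambda_R$.

Each property implies the next. A trajectory has one of these types *at speed $c$* if every server $j$ has that type for the rate $cR_j$. The speed is $1$ when it is not mentioned.

**Lemma 1.** *The following are equivalent: (i) the server is strict for the rate $R$; (ii) $D'\ge R$ a.e. on $B$; (iii) $D(t)-D(s)\ge R\,|B\cap[s,t]|$ for all $s\le t$.*

*Proof.* By left-continuity, each $t\in B$ is the right end of an interval $(s,t]\subseteq B$ with $s<t$. So (i) gives $D'(t)\ge R$ when the derivative exists. Integrating (ii) gives (iii), which contains (i). ∎

The next lemma is the constant-rate case of [Bou26, Lemma 5], in the form of Riesz's rising sun lemma. For a cumulative process $A$, let $\Phi=A*\lambda_R$. This function is non-decreasing and $R$-Lipschitz, and $\Phi\le A$. Define $\sigma(0)=0$ and
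$$\sigma(t)=\sup\{s<t\mid A(s)=\Phi(s)\},\qquad H=\{t\mid\sigma(t)<t\}.$$
The function $\sigma$ is non-decreasing, left-continuous, and constant on each interval $(\sigma(t),t]$. Hence $H$ is a countable union of intervals on which $\sigma$ is constant.

**Lemma 2.** *For all $t$, $A(\sigma(t))=\Phi(\sigma(t))$ and $\Phi(t)=\Phi(\sigma(t))+R(t-\sigma(t))$. Moreover, $R\,|\{t\le T\mid A(t)>\Phi(t)\}|\le A(T)$ for all $T$.*

*Proof.* The set $\mathcal Z=\{A=\Phi\}$ is closed, since $A-\Phi$ is non-negative and lower semi-continuous. So it contains $s=\sigma(t)$.

Suppose $s<t$ and let $v\in(s,t)$. The infimum defining $\Phi(v)$ is attained at some $w\le v$, and
$$A(w)+R(v-w)=\Phi(v)\le\Phi(w)+R(v-w).$$
Thus $w\in\mathcal Z$, so $w\le s$, and $\Phi(v)\ge\Phi(s)+R(v-s)$. The Lipschitz property gives equality, which extends to $v=t$.

Finally, $\{A>\Phi\}\subseteq H$ and $\Phi'=R$ a.e. on $H$, while $\Phi(T)\le A(T)$. ∎

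If server $j$ is (min,plus) for the rate $R$, let $\sigma_j$ and $H_j$ be the objects associated with its aggregate arrivals. Since $\Phi\le D\le A$, we obtain, for $s=\sigma_j(t)$,
$$D_i^{(j)}(s)=A_i^{(j)}(s)\ \text{ for all }i\in j,\qquad\sum_{i\in j}\big(D_i^{(j)}(t)-D_i^{(j)}(s)\big)\ge R(t-s).\tag{1}$$

### 2.3 Performance and stability

The end-to-end *backlog* of flow $i$ at time $t$ is $A_i(t)-D_i(t)$, and its end-to-end *delay* is $\inf\{d\ge0\mid D_i(t+d)\ge A_i(t)\}$. The total backlog is $Q=\sum_i(A_i-D_i)$.

A source has the token-bucket arrival curve $\gamma_{r,b}$ if $A_i(t)-A_i(s)\le b+r(t-s)$ for all $s\le t$. A network with given arrival curves is *stable* for a type and a speed if $Q$ is bounded, uniformly over the corresponding trajectories.

**Definition 1.** Consider the networks with token-bucket arrival curves, at most $N$ flows per server and $\max_jR_j\le K\min_jR_j$. The *price of dropping strictness* $c^\star(N,K)$ is the infimum of the $c$ such that each of these networks, if stable with strict servers, is stable with (min,plus) servers at speed $c$.

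## 3 Comparing the types of service curves

### 3.1 Earlier work

**Comparisons of servers.** Bouillard, Jouhet and Thierry [BJT10b] study the hierarchy of types and the cases where they coincide. Bouillard [Bou11] studies their behavior under concatenation and residual service. These works compare sets of trajectories, and a strict inclusion of such sets need not change any worst case. The pause that may follow early service is also well known, and motivated the packet scale rate guarantee [LT01, Chapter 7].

**Worst cases of networks.** With strict service curves and standard shapes of curves, exact worst cases are known for feed-forward networks [BJT10a], with efficient algorithms for trees and sufficient stability conditions for general topologies [Bou18]. Cyclic dependencies can make underloaded networks unstable [KS90], even with FIFO servers at arbitrarily small loads [And09]. Those instabilities occur with work-conserving servers. Here we need a network that is stable under every work-conserving behavior. We know of no earlier result that separates the stability conditions of the types for constant rates, or that quantifies the gap.

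### 3.2 Tree networks

A *tree network* is an acyclic network in which each server has at most one successor. Tandems are a special case. The proof below uses one backlogged period per server, as do the worst-case trajectories of [BJT10a, Bou18].

**Theorem 1.** *In a tree network, for every (min,plus) trajectory, flow $i$ and date $t$, there is a strict trajectory with the same sources and $\tilde D_i(t)\le D_i(t)$. The two types thus give the same worst-case end-to-end delay and backlog for each flow.*

*Proof.* We show by induction that for every server $j$ and date $t$, the subtree rooted at $j$ has a strict trajectory with the same sources such that, for all $i\in j$,
$$\tilde D_i^{(j)}(t)\le D_i^{(j)}(t)\qquad\text{and}\qquad\tilde D_i^{(j)}=A_i\text{ on }(t,\infty).$$

Let $s=\sigma_j(t)$, and apply the hypothesis at date $s$ to the predecessors of $j$, whose subtrees are disjoint. Then $\tilde A_i^{(j)}(s)\le A_i^{(j)}(s)=D_i^{(j)}(s)$, and $\tilde A_i^{(j)}=A_i$ after $s$.

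Order the data that originally leaves $j$ from date $s$ on by departure date, mixing simultaneous departures proportionally. For $v\in(s,t]$, let $\Delta_i(v)$ be the amount of flow $i$ among the first $R_j(v-s)$ units. By (1), $\Delta_i(v)\le D_i^{(j)}(v)-D_i^{(j)}(s)$.

Set $\tilde D_i^{(j)}=\tilde A_i^{(j)}(s)+\Delta_i$ on $(s,t]$, and $\tilde D_i^{(j)}=\tilde A_i^{(j)}$ elsewhere. On $(s,t]$ we have $\tilde D_i^{(j)}\le D_i^{(j)}\le\tilde A_i^{(j)}$, and the total output rate is $R_j$. The server is empty at all other dates, so it is strict.

To conclude, take for $j$ the last server of the flow, and let the servers outside its subtree forward all data at once. ∎

In a tree, the worst case needs each server to be slow at only one date. The types do differ when one burst is used to slow down several servers.

**Example 1.** A unit burst arrives at time $0$ and crosses $n$ servers of rates $1,2,\dots,n$. Each server also receives a small private burst $\eta$.

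With (min,plus) servers, the unit burst can cross the whole tandem at once, and server $\ell$ can keep its private data until time $1/\ell$. The backlogged times add up to at least $\ln n$.

With strict servers, suppose that $\ell$ is the last backlogged server at some date. At most $\ell$ servers are backlogged, and data leaves the system at rate at least $\ell$. So the backlogged times add up to at most $1+n\eta$.

## 4 Emulating (min,plus) servers by strict servers

Fix a (min,plus) trajectory of an arbitrary network. We want to delay its processes so that each server $j$ emits continuously on $H_j$ and is empty elsewhere. As Example 1 shows, different servers need a burst to be spread at different rates. We therefore smooth each flow at all rates $\rho$ and average the results. The weight $d\rho/\rho$ that we use is a standard hedge against an unknown scale in online algorithms; compare the classify-and-select method of [ABFR94].

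Fix a flow $i$ and $\rho>0$. The *$\rho$-copy* of the flow is built along its path, starting from the source $A_i$. If the copy reaches server $j$ as the process $X$, it leaves as
$$Y(t)=\inf_{\sigma_j(t)\le v\le t}Z(v)+\rho(t-v),\qquad\text{where }Z=\min(X,D_i^{(j)}).\tag{2}$$
Here $\sigma_j$ and $D_i^{(j)}$ come from the given trajectory, so cyclic dependencies cause no circularity.

**Definition 2.** A cumulative process $X$ *trails* $F$ if $X\le F$ and $X'\ge\rho$ a.e. on $\{X<F\}$.

For $t\in H_j$, denote the average output rate of flow $i$ since $\sigma_j(t)$ by
$$x_i^{(j)}(t)=\frac{D_i^{(j)}(t)-D_i^{(j)}(\sigma_j(t))}{t-\sigma_j(t)}.$$

**Lemma 3.** *If $X$ trails $A_i^{(j)}$, then*

1. *$Y$ is a cumulative process, $Y\le X$, and $Y=X$ outside $H_j$;*
2. *$Y$ trails $D_i^{(j)}$;*
3. *$Y'(t)\ge\rho$ for almost every $t\in H_j$ such that $x_i^{(j)}(t)\ge\rho$.*

*Proof.* Write $\sigma=\sigma_j$. From (2), $Z(\sigma(t))\le Y(t)\le Z(t)$.

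*Item 1.* Let $t<t'$ and $v\in[\sigma(t'),t']$. If $v\le t$, then $v\in[\sigma(t),t]$ and $Z(v)+\rho(t'-v)\ge Y(t)$. If $v>t$, then $Z(v)\ge Z(t)\ge Y(t)$. So $Y$ is non-decreasing.

At $t\in H_j$, $Y$ is left-continuous because $Z$ is, and $\sigma$ is constant on $(\sigma(t),t]$. At $t\notin H_j$, left-continuity follows from the two bounds on $Y$, since $\sigma(t')\uparrow t$ as $t'\uparrow t$.

For $t\notin H_j$, (1) gives $D_i^{(j)}(t)=A_i^{(j)}(t)\ge X(t)$, so $Y(t)=Z(t)=X(t)$.

*Item 2.* We have $Y\le D_i^{(j)}$. If $Y(t)<Z(t)$, the infimum in (2) is attained at some $v<t$. The same $v$ is optimal for all dates in $(v,t]$, so $Y$ has slope $\rho$ there. If $Y(t)=Z(t)<D_i^{(j)}(t)$, then $Y(t)=X(t)<A_i^{(j)}(t)$. At almost all such dates, $Y'=X'\ge\rho$.

*Item 3.* Consider an interval of $H_j$ on which $\sigma=s$. If $x_i^{(j)}(t)\ge\rho$, then
$$Y(t)\le D_i^{(j)}(s)+\rho(t-s)\le D_i^{(j)}(t).$$
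Either $Y(t)<D_i^{(j)}(t)$ and item 2 applies, or $Y$ coincides at $t$ with the affine function in the middle, whose slope is $\rho$. ∎

A source trails itself, so the lemma applies at every server of the path.

We now choose the weights. Let $N\ge2$, $K\ge1$ and $\rho_0=\frac1{2(N-1)}$. Let $\nu$ be the measure with an atom of mass $2$ at $\rho_0$, density $2/\rho$ on $(\rho_0,\frac12)$, and density $1/\rho$ on $(\frac12,K-\frac12)$. Its total mass is $\bar c(N,K)$. Set $\psi(x)=\int_{[0,x]}\rho\,\nu(d\rho)$.

**Lemma 4.** *If $1\le S\le K$ and $x_1,\dots,x_N\ge0$ have sum at least $S$, then $\sum_i\psi(x_i)\ge S$.*

*Proof.* For $x\ge\rho_0$, $\psi(x)$ equals $h(x)=\min(2x,\,x+\frac12,\,K)$. The function $h$ is non-decreasing, concave and null at $0$, hence sub-additive.

Some $x_i$ is at least $1/N\ge\rho_0$. So at most $N-1$ terms are below $\rho_0$, and they add up to at most $\frac12$. The other terms add up to at least $S-\frac12$, and contribute at least $h(S-\frac12)=S$. ∎

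**Theorem 2.** *Consider a network of any topology, with at most $N\ge2$ flows per server and $\max_jR_j\le K\min_jR_j$. For every (min,plus) trajectory at speed $\bar c(N,K)$, there is a strict trajectory at speed $1$ with the same sources such that $\tilde D_i^{(j)}\le D_i^{(j)}$ for all $j$ and all $i\in j$.*

*Proof.* Let $c=\bar c(N,K)$, and choose the unit of data so that $cR_j\in[1,K]$ for all $j$. Let $Y_{i,\rho}^{(j)}$ be the $\rho$-copy of flow $i$ at the output of server $j$. By induction along the path, it is non-decreasing in $\rho$, hence measurable in $\rho$. Define
$$\tilde D_i^{(j)}=\frac1c\int Y_{i,\rho}^{(j)}\,\nu(d\rho).$$

Since $\nu/c$ is a probability measure, Lemma 3 and dominated convergence show that these processes form a trajectory with the same sources. Moreover $\tilde D_i^{(j)}\le D_i^{(j)}$, and server $j$ is empty outside $H_j$.

Suppose that server $j$ is backlogged on $(s,t]$ in the new trajectory. Then $(s,t]\subseteq H_j$. Item 3 of Lemma 3 and Tonelli's theorem give
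$$\sum_{i\in j}\big(\tilde D_i^{(j)}(t)-\tilde D_i^{(j)}(s)\big)\ge\frac1c\int_s^t\sum_{i\in j}\psi\big(x_i^{(j)}(v)\big)\,dv.$$
By (1), $\sum_{i\in j}x_i^{(j)}(v)\ge cR_j$. By Lemma 4, the right-hand side is therefore at least $R_j(t-s)$. ∎

**Corollary 1.** *In such a network, suppose that each server $j$ offers a sub-additive (min,plus) service curve $\beta_j$, that is, $D\ge A*\beta_j$, with $\lim_{t\to\infty}\beta_j(t)/t\ge\bar c(N,K)R_j$. For any set of admissible sources, the worst-case end-to-end delay and backlog of each flow are at most those obtained with strict servers of rates $R_j$.*

*Proof.* Sub-additivity gives $\beta_j(t)\ge\beta_j(kt)/k$ for all integers $k\ge1$. Hence $\beta_j(t)\ge\bar c(N,K)R_jt$, and Theorem 2 applies. ∎

**Transmission delays.** As in [Bou26], the network may also contain elements that delay each bit by any amount in $[0,d]$. At such an element, take $Y=\min(X,D_i^{(j)})$. The proof of item 2 still applies, and $Y(t+d)\ge X(t)$. So Theorem 2 and Corollary 1 hold with these elements unchanged.

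The next example shows that a term of order $\ln N$ is needed in Theorem 2, even for $K=1$.

**Example 2.** Place servers of rate $1$ on a complete binary tree with levels $0,\dots,h$. One flow goes from the root to each leaf, with a burst $2^{-h}$ at time $0$. Each server also has a private flow with a burst $\eta$, so $N=2^h+1$. At speed $c$, the long flows can cross at once, while each server of level $k$ keeps its private data until $2^{-k}/c$.

In a strict trajectory that is at least as slow, all servers of level $k$ are backlogged on $(0,2^{-k}/c]$. Each of their $2^k$ subtrees then contains a backlogged server with no backlogged descendant. So data leaves the network at rate at least $2^k$ a.e. on that interval. Integrating gives $(1+h/2)/c\le1+2^{h+1}\eta$. As $\eta$ is arbitrary, the conclusion of Theorem 2 requires $c\ge1+h/2$.

## 5 A network whose stability relies on strictness

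We now turn Example 1 into a difference of stability. The network has a feedback loop that passes through many copies of that example. The gain of the loop will be below $1$ for every strict behavior, and above $1$ for one weakly strict behavior of faster servers.

### 5.1 The network

Fix $K>1$ and $1\le c<1+\ln K$. The parameters are chosen in the following order.

1. For an integer $n\ge K$, let $\kappa=K/n$, $R_\ell=\max(1,\kappa\ell)$ for $1\le\ell\le n$, and $\Lambda=\sum_\ell1/R_\ell$. As $n$ grows, $\kappa\Lambda$ tends to $\int_0^Kdx/\max(1,x)=1+\ln K$. Fix $n$ such that $\kappa\Lambda>c$.
2. Take any $r\in(0,\kappa/4]$ small enough that $\theta=(\kappa-2r)\Lambda/c>1$. Set $G=r/(\kappa-2r)$. Then $r\le\frac14$ and $G\le\frac12$.
3. Take an integer $g$ with $\theta^g\ge192c^2$, and let $M=\lfloor1/(8r^2G^g)\rfloor$. Then
$$\tfrac1{16}\le Mr^2G^g\le\tfrac18.\tag{3}$$

A *line* is a tandem crossed entirely by a *main flow*, in which each server is crossed by exactly one other flow, its *side flow*. Let $L=Mn^g$. A *block* consists of the following lines.

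- The *collector* has $L$ servers of rate $1$, and the *booster* has $M$ servers of rate $1$. They have the same main flow, the *carrier*, which crosses the collector, then the booster, and leaves.
- The $M$ side flows of the booster start there. They form *generation $0$*.
- For $k<g$, each flow of generation $k$ goes from its first server to a *ladder* of its own, crosses it as the main flow, and leaves. A ladder is a line of $n$ servers of rates $R_1,\dots,R_n$, in this order. The side flows of these ladders start there, and form generation $k+1$.

The $L$ flows of generation $g$ are the *leaves*, numbered $w=1,\dots,L$.

The network consists of $P$ identical blocks, indexed modulo $P$. After its first server, leaf $w$ of block $p$ crosses the $w$-th server of the collector of block $p+m_w$ as the side flow, and exits. The integers $P$ and $m_w$ are chosen in Section 5.3 and play no role before.

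Every server has two flows and a rate in $[1,K]$. Every flow has the arrival curve $\gamma_{r,b}$, where $b\ge0$ is arbitrary.

### 5.2 Stability with strict servers

We measure the burstiness of a cumulative process $F$ by its *excess*
$$e_F(t)=F(t)-\int_0^t\min(F',r).$$
This is again a cumulative process, and
$$F(t)-F(s)\le r(t-s)+e_F(t)-e_F(s).\tag{4}$$
In Lemmas 5 to 7, a horizon $T$ is fixed, we write $e(F)=e_F(T)$, and no arrival curve is assumed.

**Lemma 5.** *Let $D\le A$ be cumulative processes, and let $U\subseteq[0,T]$ be measurable, with $D=A$ on $[0,T]\setminus U$. Then both $e(D)$ and $\int_UD'$ are at most $e(A)+r|U|$.*

*Proof.* Both quantities are at most
$$D(T)-\int_{[0,T]\setminus U}\min(D',r)\ \le\ A(T)-\int_{[0,T]\setminus U}\min(A',r)\ \le\ e(A)+r|U|.\qquad∎$$

Consider a line of strict servers. Let $F_0$ be the input of its main flow, and $F_\ell$ the output of that flow from server $\ell$. Let $I_\ell$ and $O_\ell$ be the input and output of the side flow at server $\ell$. Let $B_\ell\subseteq[0,T]$ be the set where that server is backlogged, and set
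$$B=\bigcup_\ell B_\ell,\qquad E=e_{F_0}+\sum_\ell e_{I_\ell}.$$

**Lemma 6.** *In a collector or a booster, $(1-2r)|B|\le E(T)$. In a ladder, $(\kappa-2r)\sum_\ell|B_\ell|\le E(T)$.*

*Proof.* For the first claim we use the backward construction of the PMOO analysis. Let $t\in B_\ell$. Set $t_\ell=t$, and $t_{k-1}=\mathrm{start}_k(t_k)$ for $k=\ell,\dots,1$. Server $k$ is empty at $t_{k-1}$, so
$$t_k-t_{k-1}\le F_k(t_k)-F_{k-1}(t_{k-1})+O_k(t_k)-I_k(t_{k-1}).$$
We have $O_k\le I_k$, and $F_\ell(t)+O_\ell(t)<F_0(t)+I_\ell(t)$ because $t\in B_\ell$. Summing over $k$ and using (4),
$$t-t_0<F_0(t)-F_0(t_0)+\sum_{k\le\ell}\big(I_k(t_k)-I_k(t_{k-1})\big)\le2r(t-t_0)+E(t)-E(t_0).$$
Hence $E>E*\lambda_{1-2r}$ on $B$, and the last statement of Lemma 2 gives the claim.

In a ladder, for $t\in B$, let $\ell(t)$ be the last backlogged server. Then $F_{\ell(t)}(t)=F_n(t)$. By Lemma 1, for almost every $t\in B$,
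$$\kappa\sum_\ell\mathbf 1_{B_\ell}(t)\le\kappa\,\ell(t)\le R_{\ell(t)}\le F_n'(t)+O_{\ell(t)}'(t).$$
Now $F_n=F_0$ outside $B$, and $O_\ell=I_\ell$ outside $B_\ell$. Integrating and applying Lemma 5,
$$\kappa\sum_\ell|B_\ell|\le\int_BF_n'+\sum_\ell\int_{B_\ell}O_\ell'\le E(T)+r|B|+r\sum_\ell|B_\ell|.$$
We conclude with $|B|\le\sum_\ell|B_\ell|$. ∎

**Lemma 7.** *There is a constant $C$, depending only on the network, such that for every strict trajectory and every $T$,*
$$|\{t\le T\mid Q(t)>0\}|\le C\sum_ie(A_i).$$

*Proof.* Let $\varepsilon=\sum_ie(A_i)$. Define the following finite quantities, each summed over all blocks:

- $y$ and $y'$ are the sums of $|B|$ over the collectors and over the boosters, respectively;
- $y_k$ is the sum of $\sum_\ell|B_\ell|$ over the ladders whose main flow is of generation $k$;
- $\xi_k$ is the total excess of the flows of generation $k$ at the output of their first servers.

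Lemmas 5 and 6 give
$$(1-2r)y\le\xi_g+\varepsilon,\qquad(1-2r)y'\le ry+\varepsilon,\qquad\xi_0\le Mry'+\varepsilon,$$
and, for $k<g$,
$$(\kappa-2r)y_k\le\xi_k+\varepsilon,\qquad\xi_{k+1}\le ry_k+\varepsilon.$$
Since $1-2r\ge\frac12$, chaining these inequalities gives $\xi_g\le4Mr^2G^g\,\xi_g+C'\varepsilon$ for a constant $C'$. By (3), $\xi_g\le2C'\varepsilon$.

The same inequalities then bound $y$, $y'$ and every $y_k$ by constant multiples of $\varepsilon$. Their sum bounds the time during which the network is not empty. ∎

Token-bucket sources can send bursts repeatedly, so their excess need not be bounded. We remove these bursts by a fluid-limit argument, in the manner of [Dai95, Gam00].

**Lemma 8.** *For every $b\ge0$, the network is stable with strict servers, and all delays are bounded.*

*Proof.* Suppose that it is not stable. Then there are strict trajectories, numbers $z_k\to\infty$ and dates $t_k$ such that, in the $k$-th trajectory, $Q(t_k)\ge z_k$ and $Q\le2z_k$ on $[0,t_k]$.

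Let $T=2C+1$ and $s_k=t_k-Tz_k$. By adding an initial idle period we may assume $s_k\ge0$. In the $k$-th trajectory, replace each process $F$ of flow $i$ by
$$F^k(0)=0,\qquad F^k(t)=\frac{F(s_k+z_kt)-D_i(s_k)}{z_k}\quad(t>0).$$
By Lemma 1, this is a strict trajectory. The processes $F^k$ are uniformly bounded on bounded intervals, so by Helly's selection theorem they converge pointwise along a subsequence. Property (iii) of Lemma 1 passes to the limit by Fatou's lemma, and then to the left-continuous versions of the limits.

We obtain a strict trajectory. Let $J$ be the number of flows. Since $b/z_k\to0$, this trajectory has two properties:

- its sources are $r$-Lipschitz on $(0,\infty)$, and $\sum_iA_i(0^+)\le2$;
- $Q(t)\ge1-Jr(T-t)$ for $0<t\le T$, because backlog grows only through arrivals.

The total excess of the sources is at most $2$. By Lemma 7, the network is empty at some date $t_0\in(0,T)$. The processes $F(t_0+\cdot)-F(t_0)$ form a strict trajectory whose sources have no excess. By Lemma 7 again, $Q=0$ a.e. on $(t_0,T)$. This contradicts the second property, and proves stability.

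Finally, if a server is backlogged on $(s,t]$, then $t-s\le Q(s)+2b+2r(t-s)$. So the backlogged periods have bounded length, and the delays are bounded. ∎

### 5.3 Instability with faster weakly strict servers

A server *freezes* a flow on $(s,s']$ if, on that interval, the output of the flow equals its input at date $s$. Outside such intervals, output equals input. The data held thus leaves as a jump at date $s'$.

The carrier will be frozen in its collector, and released as a burst. This burst lets the booster freeze generation $0$, whose bursts let the ladders freeze generation $1$, and so on. The bursts of the leaves then let the collectors freeze other carriers.

**Durations.** We attach a duration $d_f$ and a release date $a_f$ to each flow $f$ of a block. For the carrier, $d_f=\frac12$ and $a_f=1$. Any other flow $f$ starts at a server of some rate $R$, whose main flow we call $f^-$. We set
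$$d_f=\frac{r\,d_{f^-}}{cR},\qquad a_f=a_{f^-}+d_f.\tag{5}$$
Since $d_f\le d_{f^-}/4$, all the dates $a_f$ lie in $[1,2]$.

For a leaf $w$, let $\delta_w=rd_w/c$. The durations of generation $0$ add up to $Mr/(2c)$, and each further generation multiplies this sum by $r\Lambda/c=G\theta$. By (3),
$$\sum_w\delta_w=\frac{Mr^2G^g}{2c^2}\,\theta^g\ge6.$$
Setting $\eta_w=1+\delta_w/a_w$, we get $\prod_w\eta_w\ge1+\frac12\sum_w\delta_w\ge4$.

**Connections between blocks.** Let $\mu=\min_w\sqrt{\eta_w}>1$ and $\tau_L=1$. For $w=L,\dots,1$, let $m_w$ be the largest integer such that $\mu^{-m_w}(a_w+\delta_w)\ge\tau_w$, and set $\tau_{w-1}=\mu^{-m_w}a_w$.

By maximality, $\eta_w\tau_{w-1}<\mu\tau_w$, so $\tau_{w-1}<\tau_w/\sqrt{\eta_w}$. Therefore
$$0<\tau_0<\dots<\tau_L=1,\qquad\tau_0\le\tfrac12,\qquad\tau_w-\tau_{w-1}\le\mu^{-m_w}\delta_w.\tag{6}$$
Finally, choose $P$ such that $\mu^P\tau_0>2$. The network is now fully specified.

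**Lemma 9.** *There is a weakly strict trajectory at speed $c$, with all sources equal to $\lambda_r$, such that $Q(\mu^q)\ge r\mu^q/2$ for all $q\in\mathbb Z$.*

*Proof.* For each $q\in\mathbb Z$, *round $q$* takes place in block $q\bmod P$:

- the $w$-th server of the collector freezes the carrier on $(\mu^q\tau_{w-1},\mu^q\tau_w]$;
- every other flow $f$ of the block is frozen by its first server on $(\mu^qa_{f^-},\mu^qa_f]$.

Nothing else is delayed. Round $q$ lies in $[\mu^q\tau_0,2\mu^q]$, so the rounds of one block are disjoint. These rules define cumulative processes, flow by flow along the paths.

The freezing intervals of a collector are consecutive. So its output of the carrier equals $r\mu^q\tau_0$ on $(\mu^q\tau_0,\mu^q]$. By (6), this gives the bound on $Q(\mu^q)$, and a jump of at least $r\mu^q/2$ at date $\mu^q$. Thus every flow $f$ of the block, including the carrier, has a jump of at least $r\mu^qd_f$ at date $\mu^qa_f$, at all servers downstream of those that freeze it.

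It remains to check the service guarantee. Each server freezes only one of its two flows. It is backlogged exactly on its freezing intervals $(s,s']$, and it is empty at $s$. If its original rate is $R$, it is thus enough that its other flow has a jump of at least $cR(s'-s)$ at date $s$. There are two cases.

- In a booster or a ladder, the frozen flow is some $f$, with $s=\mu^qa_{f^-}$ and $s'-s=\mu^qd_f$. The flow $f^-$ has a jump of at least $r\mu^qd_{f^-}$ at $s$, and this amount equals $cR(s'-s)$ by (5).
- At the $w$-th server of the collector, the other flow is leaf $w$ of block $q-m_w$. Round $q-m_w$ gives it a jump at date $\mu^{q-m_w}a_w=\mu^q\tau_{w-1}=s$. The size of this jump is $c\mu^{q-m_w}\delta_w$, which is at least $c(s'-s)$ by (6). ∎

The rounds accumulate at time $0$, but this is not essential when $b>0$. Replacing each process $F$ by $t\mapsto F(t+b/r)$ for $t>0$ preserves weak strictness. It gives sources equal to $\gamma_{r,b}$, and finitely many jumps in each bounded interval.

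Lemmas 8 and 9 prove the main result of this section.

**Theorem 3.** *Let $K>1$ and $1\le c<1+\ln K$. For every sufficiently small $r>0$, there is a network with rates in $[1,K]$ and two flows per server such that, for every $b\ge0$ and arrival curves $\gamma_{r,b}$:*

1. *with strict servers of rates $R_j$, all backlogs and delays are bounded;*
2. *with weakly strict servers of rates $cR_j$, and hence with (min,plus) servers of those rates, the network is unstable.*

Together with Theorem 2, this answers our question.

**Corollary 2.** *For all $N\ge2$ and $K>1$,*
$$1+\ln K\ \le\ c^\star(N,K)\ \le\ 2+2\ln(N-1)+\ln(2K-1).$$
*In particular, $1\le c^\star(2,K)-\ln K<2+\ln2$.*

**A limit on the analysis of strict networks.** The usual proofs of the residual-service and PMOO formulas apply the service guarantee only from the start of a backlogged period. Any stability test that uses the servers only in this way is also valid for weakly strict servers. It therefore cannot certify the strict network of Theorem 3, even after all rates are multiplied by $c$. Over all networks, such a test overestimates the required capacity by an unbounded factor. Our proof avoids this limit in the ladder part of Lemma 6, which uses the guarantee at almost every backlogged instant.

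## 6 Conclusion

For constant-rate servers under blind multiplexing, the strict and (min,plus) readings have the same worst cases in trees, but different stability conditions in general networks. With a bounded number of flows per server, the speed-up that compensates for the difference is $\ln K+O(1)$. The upper bound holds trajectory by trajectory, so it transfers every end-to-end bound for strict constant-rate servers to faster servers with sub-additive curves.

The exact additive constant is not determined here. Neither is the role of $N$ in stability: Example 2 shows that a speed-up of order $\ln N$ is needed to emulate trajectories, but we do not know whether $c^\star(N,1)$ is bounded. Finally, our constructions let servers forward bursts instantaneously, and the price may be different when maximum service rates are imposed.

## References

[ABFR94] B. Awerbuch, Y. Bartal, A. Fiat, A. Rosén. Competitive non-preemptive call control. *SODA*, 1994.

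[And09] M. Andrews. Instability of FIFO in the permanent sessions model at arbitrarily small network loads. *ACM Transactions on Algorithms* 5(3), 2009.

[BBL18] A. Bouillard, M. Boyer, E. Le Corronc. *Deterministic Network Calculus: From Theory to Practical Implementation*. Wiley-ISTE, 2018.

[BJT10a] A. Bouillard, L. Jouhet, É. Thierry. Tight performance bounds in the worst-case analysis of feed-forward networks. *INFOCOM*, 2010.

[BJT10b] A. Bouillard, L. Jouhet, É. Thierry. Comparison of different classes of service curves in Network Calculus. *WODES*, 2010.

[Bou11] A. Bouillard. Composition of service curves in Network Calculus. *WCTT*, 2011.

[Bou18] A. Bouillard. Stability and performance guarantees in networks with cyclic dependencies. arXiv:1810.02623, 2018.

[Bou26] A. Bouillard. Sub-additive service curves in the Network Calculus analysis. arXiv:2604.18370, 2026.

[Dai95] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability* 5(1), 1995.

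[Gam00] D. Gamarnik. Using fluid models to prove stability of adversarial queueing networks. *IEEE Transactions on Automatic Control* 45(4), 2000.

[HCS24] A. Hamscher, V.-C. Constantin, J. B. Schmitt. Extending Network Calculus to deal with min-plus service curves in multiple flow scenarios. *RTAS*, 2024.

[KS90] P. R. Kumar, T. I. Seidman. Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Transactions on Automatic Control* 35(3), 1990.

[LT01] J.-Y. Le Boudec, P. Thiran. *Network Calculus: A Theory of Deterministic Queuing Systems for the Internet*. LNCS 2050, Springer, 2001.
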